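# GENERIC IDENTIFICATION AND RATES OF CONVERGENCE IN INSTRUMENTAL REGRESSION WITH HÖLDER DENSITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Work on nonparametric instrumental regression usually assumes identification and a degree of ill-posedness. This paper derives both for a prevalent set of distributions. There are $p$ regressors and $q$ instruments, with no components in common. Their joint density is strictly positive on a cube and Hölder of finite order $s$.

A prevalent density is complete, for any $p$ and $q$. Among the densities satisfying a given conditional moment restriction, a prevalent set satisfies only that restriction and its multiples.

Up to logarithms, every density has degree of ill-posedness at least $a=ps/\min(p,q)+p/2$, and a prevalent density has exactly this degree. Its minimax $L^2$ rate over a Hölder ball of order $r>p/2$ is $n^{-r/(2r+2a+p)}$, again up to logarithms. One estimator attains this rate knowing only the radius of the ball and a lower bound on $r$. The same rate holds for instrumental quantile regression when $r>p$ and a bounded outcome is included in the Hölder density.

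Completeness is not prevalent among infinitely differentiable densities. In the separable Hölder spaces, any given rate fails on a Baire large set.

## 1. Introduction

An instrumental regression is a solution $\varphi$ of $E(Y-\varphi(Z)|W)=0$. Some distributions of $(Z,W)$ determine $\varphi$ and others do not. Of those that do, some allow estimation at a polynomial rate and others do not. For the nonlinear equation $P(Y\le\varphi(Z)|W)=\tau$, even uniqueness of the solution is hard to establish.

These matters are normally settled by assumption. Newey and Powell (2003) assume completeness. The rates of Hall and Horowitz (2005), Blundell, Chen, and Kristensen (2007), and Chen and Reiss (2011) require conditions on how strongly conditional expectation damps oscillations. Horowitz and Lee (2007) and Chen and Pouzo (2012) also restrict the nonlinearity of the quantile problem. Even completeness has no non-trivial test under the usual conditions (Canay, Santos, and Shaikh 2013). It is therefore worth knowing what happens for a typical distribution.

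Stinchcombe (2002) brought prevalence to this subject. He showed that, with a compact operator, instrumental regressions exist only for a shy set of dependent variables, and he asked about the generic properties of the pair $(W,Z)$. Andrews (2017) and Chen, Chernozhukov, Lee, and Newey (2014) showed that $L^2$-completeness is generic in classes of operators built on fixed orthonormal bases. Loh (2019) found identification with instruments of lower dimension than the regressors. Injectivity gives no rate, however, and I know of no earlier determination of the generic degree of ill-posedness.

For strictly positive densities of Hölder order $s<\infty$ on a box, with no component shared by regressors and instruments, the findings are as follows.

1. Completeness is prevalent, even with one instrument and many regressors. So is global identification in conditional moment models, up to proportional residuals.
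2. The prevalent degree of ill-posedness is
$$a=\frac{ps}{\min(p,q)}+\frac p2 .$$
Up to logarithms, no density of the same smoothness does better.
3. The prevalent minimax rate over a Hölder ball of order $r$ is $n^{-r/(2r+2a+p)}$, up to logarithms. This holds for mean regression when $r>p/2$, and for quantile regression with a bounded outcome when $r>p$.

The second and third findings are the main ones. They use no completeness, source, link, or local linearity condition.

The proofs set the randomness in a perturbation against the covering numbers of what might cancel it. That strategy comes from prevalent embedding theorems (Hunt and Kaloshin 1999). The covering bound combines Maurey's sampling argument (Pisier 1981) with Taylor expansion, as in Siegel and Xu (2024). What is new is that the two exponents match for conditional moment maps, linear or not.

Section 2 assembles the tools. Sections 3, 4, and 5 treat identification, ill-posedness, and rates, and each ends by examining the choice of space. The proofs follow the references.

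## 2. Small Sets, Covers, and Probes

Let $\mathcal Z=[0,1]^p$ and $\mathcal W=[0,1]^q$, with distances in the maximum norm. Write $t>0$ as $k+\theta$, with $k$ an integer and $\theta\in(0,1]$. The norm $\|g\|_{C^t}$ is the sum of the sup norms of the derivatives $\partial_{i_1}\cdots\partial_{i_h}g$, $0\le h\le k$, and the $\theta$-Hölder constants of those with $h=k$. The unit ball of $C^r(\mathcal Z)$ is $\Phi^r$. These balls decrease as $r$ increases.

The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure, and $|\cdot|$ is the Euclidean norm. Constants $C$ may change from line to line. The smoothness $s\in(0,\infty)$ is fixed, and
$$\beta=\frac{s}{\min(p,q)},\qquad a=p\Big(\beta+\frac12\Big).$$

2.a. **Shy and prevalent sets.** Let $\mathbb A$ be a closed affine subspace of a Banach or Fréchet space.

**Definition 2.1** (Christensen; Hunt, Sauer, and Yorke). *A subset of a Borel set $S\subset\mathbb A$ is* **shy** *if there is a compactly supported random element $G$ of $\mathbb A-\mathbb A$, called a* **probe**, *with $P(f+G\in S)=0$ for every $f\in\mathbb A$. Complements of shy sets are* **prevalent**.

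Countable unions of shy sets are shy, and non-empty open sets are not (Hunt, Sauer, and Yorke 1992).

2.b. **Designs and moment maps.** On any box, $\mathfrak X$ denotes either $C^s$ or its separable subspace $c^s$, the closure of the smooth functions. The theorems hold for both choices. For integer $s$, $c^s$ is the space of $s$ times continuously differentiable functions.

In the **mean model**, $\mathbb A$ consists of the $f\in\mathfrak X(\mathcal Z\times\mathcal W)$ with integral 1.

In the **quantile model**, fix $\tau\in(0,1)$, $L>1$, and a measurable $\varphi_0:\mathcal Z\to[-1,1]$. Here $\mathbb A$ consists of the $f\in\mathfrak X([-L,L]\times\mathcal Z\times\mathcal W)$ with integral 1 such that
$$\iint\big(1\{y\le\varphi_0(z)\}-\tau\big)f(y,z,w)\,dy\,dz=0\quad\text{for all }w.$$

In each case a **design** is a strictly positive element of $\mathbb A$. Designs form a non-empty, relatively open set. A property holds for a **prevalent design** if the designs lacking it form a shy subset of $\mathbb A$.

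For $\varphi:\mathcal Z\to[-1,1]$, define the **moment map**
$$A_g\varphi(w)=\int_{\mathcal Z}\int_0^{\varphi(z)}g(y,z,w)\,dy\,dz .$$
When $g$ does not depend on $y$, this is the linear map $\int\varphi(z)g(z,w)\,dz$, which is defined for all integrable $\varphi$. In either model, $A_f\varphi-A_f\varphi'$ is the difference between the conditional moments at $\varphi$ and $\varphi'$, multiplied by the density of $W$.

Call $r$ **admissible** if $r>0$ in the mean model, or $r\ge1$ in the quantile model.

2.c. **Covers.** Write $\overline{\mathsf{aco}}\,D$ for the closed convex hull of $D\cup-D$.

**Lemma 2.1.** *Fix $M,k\ge1$, $b>0$, and an integer $m\ge2$. Let $D$ lie in the ball of radius $M$ of a Hilbert space, and suppose that*

1. *for each $t\in(0,1]$, $D$ contains a $t$-net with at most $Mt^{-k}$ points, and*
2. *all points of $D$ are within $Mm^{-b}$ of one subspace of dimension at most $Mm$.*

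*Then $\overline{\mathsf{aco}}\,D$ is covered by $m^{Cm}$ balls of radius $Cm^{-b-1/2}$, where $C=C(M,k,b)$.*

**Lemma 2.2.** *Let $\|g\|_{C^s}\le M$ on $[-1,1]\times\mathcal Z\times\mathcal W$, and let $m\ge2$ be an integer. In $L^2(\mathcal W)$:*

1. *$\overline{\mathsf{aco}}\{g(y,z,\cdot):|y|\le1,\ z\in\mathcal Z\}$ is covered by $m^{Cm}$ balls of radius $Cm^{-s/q-1/2}$.*
2. *If $r\ge1$, or if $g$ does not depend on $y$, then $A_g(\Phi^r)$ is covered by $m^{Cm}$ balls of radius $Cm^{-(r+a)/p}$.*

*The constant $C$ depends only on $p,q,s,M$, and an upper bound for $r$.*

2.d. **Probes.** Let $\mathcal B_j$ and $\mathcal R_l$ be the partitions of $\mathcal Z$ and $\mathcal W$ into dyadic cubes of sides $2^{-j}$ and $2^{-l}$. Fix smooth functions $u$ and $v$, supported in the interiors of $\mathcal Z$ and $\mathcal W$, with
$$u\ge0,\qquad\int u=1,\qquad\int v=0,\qquad\int_{[0,1/2]^q}v=1.$$
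Let $u_B$ and $v_R$ be their copies on the cubes $B$ and $R$, with unchanged heights.

Take integers $l_j\ge0$ and amplitudes $\alpha_j$ satisfying
$$0<\alpha_j\le j^{-2}2^{-s\max(j,l_j)}.\tag{1}$$
With all the $\xi^j_{RB}$ independent and uniform on $[-1,1]$, set
$$G=\sum_{j\ge1}G_j,\qquad G_j(z,w)=\alpha_j\sum_{B\in\mathcal B_j}\sum_{R\in\mathcal R_{l_j}}\xi^j_{RB}\,u_B(z)v_R(w).\tag{2}$$

The terms of $G_j$ have disjoint supports, so its derivatives of order $k$ are bounded by $C_k\alpha_j2^{k\max(j,l_j)}$. Interpolation and (1) give $\|G_j\|_{C^s}\le Cj^{-2}$. Thus $G$ is a continuous $c^s$-valued function on a product of compact intervals, and its law has compact support. Also $\int G\,dw=0$.

At level $j$, write $J=2^{jp}$ and $K=2^{ql_j}$. Let $R^-$ be the subcube of $R$ corresponding to $[0,1/2]^q$, and define
$$S_j\psi=\Big(\sqrt J\int\psi u_B\Big)_{B\in\mathcal B_j}\in\mathbb R^J,\qquad\Lambda_j\Delta=\Big(\sqrt K\int_{R^-}\Delta\Big)_{R\in\mathcal R_{l_j}}\in\mathbb R^K .$$
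By Cauchy–Schwarz, $|\Lambda_j\Delta|\le\|\Delta\|_2$.

**Lemma 2.3.** *If $\psi\in L^1(\mathcal Z)$ and $|S_j\psi|\to0$, then $\psi=0$. For each $r>0$ there is a $C$ such that, for all $j\ge C$ and all $\psi\in C^r(\mathcal Z)$,*
$$\|\psi\|_2\le C\big(|S_j\psi|+2^{-jr}\|\psi\|_{C^r}\big).$$

The next lemma says that a moment map with a small cover cannot cancel one level of the probe.

**Lemma 2.4.** *There is an absolute constant $c_0>0$ with the following property. Fix $j$, a bounded $g$, and a set $\mathcal H$ of pairs of functions. Suppose that $\{A_g\varphi-A_g\varphi':(\varphi,\varphi')\in\mathcal H\}$ is covered by $N$ balls of radius $\eta$ in $L^2(\mathcal W)$, and that $J+\log N\le c_0K$. Then, with probability at least $1-3e^{-c_0K}$, the function $F=g+G_j$ satisfies*
$$|S_j(\varphi-\varphi')|\le\frac{3\sqrt J}{\alpha_j}\Big(|\Lambda_j(A_F\varphi-A_F\varphi')|+\eta\Big)\quad\text{for all }(\varphi,\varphi')\in\mathcal H.$$

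## 3. Generic Identification

3.a. **Completeness.** A design in the mean model is **complete** if $E|\psi(Z)|<\infty$ and $E(\psi(Z)|W)=0$ imply $\psi=0$ a.e. Equivalently, $A_f$ is injective on $L^1(\mathcal Z)$.

**Theorem 3.1.** *For all $p,q\ge1$ and $0<s<\infty$, a prevalent design in the mean model is complete.*

Exchanging $Z$ and $W$ shows that, for a prevalent design, conditional expectation maps $L^2(Z)$ onto a dense subspace of $L^2(W)$. The subspace is proper because the operator is compact. This identifies which of the cases in Stinchcombe (2002, Theorem 5.1) is generic among Hölder densities.

3.b. **Conditional moment restrictions.** Let $X$ range over a box $\mathcal X$ of any dimension, and let $\rho_0\in L^1(\mathcal X)$ take both signs on sets of positive measure. Define
$$\mathbb A(\rho_0)=\Big\{f\in\mathfrak X(\mathcal X\times\mathcal W):\ \int f=1,\quad\int\rho_0(x)f(x,\cdot)\,dx=0\Big\}.$$

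**Theorem 3.2.** *For all strictly positive $f\in\mathbb A(\rho_0)$ outside a shy set, the only integrable $h$ with $E(h(X)|W)=0$ are the scalar multiples of $\rho_0$.*

Consider a model $E(\rho(X,\theta)|W)=0$ with integrable residuals, an arbitrary parameter space, and $\rho(\cdot,\theta_0)=\rho_0$. If no other parameter has a residual proportional to $\rho_0$, then $\theta_0$ is globally identified by a prevalent density compatible with it.

**Corollary 3.1.** *For a prevalent design in the quantile model, $\varphi_0$ is, up to null sets, the only measurable solution of $P(Y\le\varphi(Z)|W)=\tau$.*

3.c. **Interpretational issues.** One might expect injectivity to be prevalent in any rich space of kernels. It is not: finite smoothness matters.

**Proposition 3.1.** *In the Fréchet space $\{f\in C^\infty(\mathcal Z\times\mathcal W):\int f=1\}$, the strictly positive densities that are not complete form a set that is not shy.*

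The support matters as well.

**Example 3.1.** Let $p=q=1$, and let $f$ be any strictly positive, continuously differentiable density on $\{0\le w\le1,\ w\le z\le w+1\}$. Choose a continuous $\psi\neq0$ on $[0,1]$ with $\int_0^1\psi(z)f(z,0)\,dz=0$. Extend it to $(1,2]$ by solving the Volterra equation of the second kind
$$f(w+1,w)\psi(w+1)+\int_1^{w+1}\psi\,\partial_wf\,dz=f(w,w)\psi(w)-\int_w^1\psi\,\partial_wf\,dz .$$
Then $\int_w^{w+1}\psi f\,dz$ vanishes at $w=0$ and has derivative zero. Every such density is therefore incomplete.

## 4. The Generic Degree of Ill-Posedness

4.a. **Overview for one regressor and one instrument.** The exponent has a simple heuristic explanation. Cut the square into $J^2$ cells. Smoothness allows the density to be changed by about $J^{-s}$, independently in each cell. A random matrix of this size has typical singular value $\sqrt J$, and integration contributes a factor $1/J$. The perturbation therefore transmits functions of resolution $1/J$ with strength $J^{-s-1/2}$.

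Prevalence requires this signal to survive the addition of an arbitrary $f$. The map $A_f$ may be nonlinear, and far stronger than the perturbation in many directions. By Lemma 2.2, it has too few distinguishable outputs to cancel the perturbation. The same shortage of outputs gives the lower bound.

4.b. **The modulus of continuity.** Define
$$\omega_f^r(\delta)=\sup\big\{\|\varphi-\varphi'\|_2:\ \varphi,\varphi'\in\Phi^r,\ \|A_f\varphi-A_f\varphi'\|_2\le\delta\big\}.$$
An operator that acts like $a$-fold integration has a modulus of order $\delta^{r/(r+a)}$. This is the sense in which $a$ is called the degree of ill-posedness.

Estimation will use an integrated conditional moment (ICM) seminorm. For a finite signed measure $\mu$ on $\mathcal W$, or for its density, put
$$T(\mu)^2=\sum_{l\ge0}\frac1{(l+1)^2}\sum_{R\in\mathcal R_l}\mu(R)^2 .$$
The value $T(\mu)$ is at most twice the total variation of $\mu$.

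**Theorem 4.1.** *The following hold in both models, with $c=c(p,q,r,s)$.*

1. *For every design, every admissible $r$, and all small $\delta$,*
$$\omega^r_f(\delta)\ge\delta^{r/(r+a)}(\log1/\delta)^{-c}.$$
2. *There is a prevalent set of designs on which, for every admissible $r$ and all small $\delta$,*
$$\omega^r_f(\delta)\le\delta^{r/(r+a)}(\log1/\delta)^{c}.$$
*On this set there is also a $C=C(f,r)$ such that, for all $j\ge1$ and $\varphi,\varphi'\in\Phi^r$,*
$$\|\varphi-\varphi'\|_2\le Cj^c\Big(2^{j(a+p/2)}\,T(A_f\varphi-A_f\varphi')+2^{-jr}\Big).\tag{3}$$

In the quantile model these bounds hold over the whole ball, with no linearization around $\varphi_0$.

4.c. **Interpretational issues.** The order condition $q\ge p$ plays no part in generic identification. It appears in the exponent. At a fixed $s$, all $q\ge p$ give $a=s+p/2$. A shortage of instruments multiplies the first term by $p/q$.

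The information used lies in the fine structure of the density, so smoother spaces give worse exponents. One may doubt that a particular density is typical of its smoothness class. The lower bound is unaffected by this doubt, since it holds for every design.

## 5. Generic Rates of Convergence

5.a. **The estimation problems.** The data are $n$ independent draws from a law $P$ of $(Y,Z,W)$. Given a design $f$, let $\mathcal P^r(f)$ be the set of pairs $(P,\varphi)$, with $\varphi\in\Phi^r$, that satisfy the following conditions.

*Mean model.* The pair $(Z,W)$ has density $f$. The error $U=Y-\varphi(Z)$ satisfies $E(U|W)=0$ and $E(U^2|W)\le\sigma^2$, for a fixed $\sigma>0$.

*Quantile model.* The law $P$ has density $f$ on $\{|y|\le1\}$ and the same $(Z,W)$ marginal as $f$. It satisfies $P(Y\le\varphi(Z)|W)=\tau$.

In both cases the moment map is held fixed while the regression function varies. In the quantile model, the class contains $(f,\varphi_0)$ itself whenever $\varphi_0\in\Phi^r$.

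5.b. **The estimator.** Fix $r_0>p/2$ in the mean model and $r_0>p$ in the quantile model. The respective residuals are
$$\rho_\varphi=\varphi(Z)-Y\qquad\text{and}\qquad\rho_\varphi=1\{Y\le\varphi(Z)\}-\tau.$$
Put $\hat\mu_\varphi=n^{-1}\sum_{i\le n}\rho_\varphi(Y_i,Z_i)\,\delta_{W_i}$.

Let $\Phi_n\subset\Phi^{r_0}$ be a finite $1/n$-net in the sup norm. For $r\ge r_0$, let $\Phi_n^r$ consist of its points within $1/n$ of $\Phi^r$. These finite sets are nested. Call $\varphi\in\Phi_n$ **accepted** if
$$T(\hat\mu_\varphi)\le n^{-1/2}\log n .$$
The estimator $\hat\varphi_n$ is an accepted point of the smallest $\Phi^r_n$ that contains one. Ties are broken in a fixed order, and $\hat\varphi_n=0$ if nothing is accepted.

Estimation by an ICM criterion is due to Domínguez and Lobato (2004), and indicators of cubes are used as test functions by Andrews and Shi (2013). Choosing the smoothest function that passes a multiscale test goes back to Nemirovski (1985).

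**Theorem 5.1.** *Let $\varepsilon_n=n^{-r/(2r+2a+p)}$. The following hold in both models, with $c=c(p,q,r,s)$.*

1. *Let $f$ be any design and let $r$ be admissible. In the quantile model, assume $\|\varphi_0\|_{C^r}<1$. Then, with the infimum over all estimators, including those that know $f$,*
$$\inf_{\tilde\varphi_n}\ \sup_{(P,\varphi)\in\mathcal P^r(f)}P^n\big(\|\tilde\varphi_n-\varphi\|_2\ge\varepsilon_n(\log n)^{-c}\big)\to1 .$$
2. *There is a prevalent set of designs on which, for every $r\ge r_0$,*
$$\sup_{(P,\varphi)\in\mathcal P^r(f)}P^n\big(\|\hat\varphi_n-\varphi\|_2>\varepsilon_n(\log n)^{c}\big)\to0 .$$

The estimator does not use $f$, $s$, $r$, or $\sigma$. When $q\ge p$, the rate is $n^{-r/(2(r+s+p))}$. With a single instrument for $p$ regressors, it is $n^{-r/(2(r+ps+p))}$, which is still polynomial.

5.c. **Interpretational issues.** The convergence is not uniform in the design, so there is no conflict with the untestability of completeness. The notion of genericity is also decisive, because Baire category gives the opposite answer.

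**Proposition 5.1.** *In the mean model, take $\mathfrak X=c^s$, $r>0$, and any positive $t_n\to0$. For a residual set of designs, no sequence of estimators satisfies $\sup_{\mathcal P^r(f)}P^n(\|\tilde\varphi_n-\varphi\|_2>t_n)\to0$.*

## 6. Concluding Remarks

Identification: With finite smoothness and rectangular support, completeness and global identification hold outside a shy set. Proposition 3.1 and Example 3.1 show that an appeal to genericity should name both conditions.

Ill-posedness: The degree of ill-posedness is usually treated as a free parameter. For a prevalent design it is a function of $s$, $p$, and $q$, and it is the smallest value those numbers permit.

Rates: Means and quantiles have the same generic exponent. The results here do not determine the logarithmic factors, and they make no claim about computation. They do not cover covariates shared by $Z$ and $W$. They also do not address Stinchcombe's conjectures about random vectors viewed as points of $L^2$, which concern a different space.

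## 7. References

Andrews, D. W. K. (2017). "Examples of $L^2$-Complete and Boundedly-Complete Distributions," *Journal of Econometrics* **199**, 213–220.

Andrews, D. W. K. and X. Shi (2013). "Inference Based on Conditional Moment Inequalities," *Econometrica* **81**, 609–666.

Blundell, R., X. Chen, and D. Kristensen (2007). "Semi-Nonparametric IV Estimation of Shape-Invariant Engel Curves," *Econometrica* **75**, 1613–1669.

Canay, I., A. Santos, and A. Shaikh (2013). "On the Testability of Identification in Some Nonparametric Models with Endogeneity," *Econometrica* **81**, 2535–2559.

Chen, X., V. Chernozhukov, S. Lee, and W. Newey (2014). "Local Identification of Nonparametric and Semiparametric Models," *Econometrica* **82**, 785–809.

Chen, X. and D. Pouzo (2012). "Estimation of Nonparametric Conditional Moment Models with Possibly Nonsmooth Generalized Residuals," *Econometrica* **80**, 277–321.

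Chen, X. and M. Reiss (2011). "On Rate Optimality for Ill-Posed Inverse Problems in Econometrics," *Econometric Theory* **27**, 497–521.

Christensen, J. P. R. (1974). *Topology and Borel Structure.* North-Holland.

Domínguez, M. and I. Lobato (2004). "Consistent Estimation of Models Defined by Conditional Moment Restrictions," *Econometrica* **72**, 1601–1615.

Hall, P. and J. Horowitz (2005). "Nonparametric Methods for Inference in the Presence of Instrumental Variables," *Annals of Statistics* **33**, 2904–2929.

Horowitz, J. and S. Lee (2007). "Nonparametric Instrumental Variables Estimation of a Quantile Regression Model," *Econometrica* **75**, 1191–1208.

Hunt, B. and V. Kaloshin (1999). "Regularity of Embeddings of Infinite-Dimensional Fractal Sets into Finite-Dimensional Spaces," *Nonlinearity* **12**, 1263–1275.

Hunt, B., T. Sauer, and J. Yorke (1992). "Prevalence: A Translation-Invariant 'Almost Every' on Infinite-Dimensional Spaces," *Bulletin of the American Mathematical Society* **27**, 217–238.

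Loh, I. (2019). "Nonparametric Identification and Estimation with Independent, Discrete Instruments," arXiv:1906.05231.

Nemirovski, A. (1985). "Nonparametric Estimation of Smooth Regression Functions," *Soviet Journal of Computer and Systems Sciences* **23**, 1–11.

Newey, W. and J. Powell (2003). "Instrumental Variable Estimation of Nonparametric Models," *Econometrica* **71**, 1565–1578.

Pisier, G. (1981). "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Siegel, J. and J. Xu (2024). "Sharp Bounds on the Approximation Rates, Metric Entropy, and $n$-Widths of Shallow Neural Networks," *Foundations of Computational Mathematics* **24**, 481–537.

Stinchcombe, M. (2002). "Some Genericity Analyses in Nonparametric Statistics," working paper, University of Texas at Austin.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation.* Springer.

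van der Vaart, A. and J. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

## 8. Proofs

Four standard facts are used.

(F1) $\Phi^r$ has a sup norm $\epsilon$-net with at most $\exp(C\epsilon^{-p/r})$ points (van der Vaart and Wellner 1996, Theorem 2.7.1). For small $\epsilon$, it contains at least $\exp(\epsilon^{-p/r}/C)$ points that are $\epsilon$-separated in $L^2$. The latter follows from disjoint bumps and the Varshamov–Gilbert bound (Tsybakov 2009, §2.6).

(F2) Let $\Xi$ be a $K\times J$ matrix with independent entries uniform on $[-1,1]$. With probability at least $1-2e^{-t^2}$, the least singular value of $\sqrt3\,\Xi$ is at least $\sqrt K-C(\sqrt J+t)$, where $C$ is absolute (Vershynin 2018, Theorem 4.6.1).

(F3) Let a finite class $\mathcal F$ have envelope $H$ and $L^2(P)$ bracketing numbers $N_{[\,]}(t)$, and let $P_n$ be the empirical measure. Then
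$$\Big(nE\max_{h\in\mathcal F}|(P_n-P)h|^2\Big)^{1/2}\le C\int_0^{\|H\|_{L^2(P)}}\sqrt{1+\log N_{[\,]}(t)}\,dt$$
(van der Vaart and Wellner 1996, Theorems 2.14.2 and 2.14.5).

(F4) If $N$ laws have pairwise Kullback–Leibler divergences at most $d$, every rule for selecting among them errs with probability at least $1-(d+\log2)/\log N$ under one of them (Fano's inequality).

**Proof of Lemma 2.1:** Put $t=m^{-b-1/2}$ and let $D_t\subset D$ be a $t$-net as in the first hypothesis. Every point of $\overline{\mathsf{aco}}\,D$ is within $2t$ of some $x\in\mathsf{aco}\,D_t$. Let $\Pi$ be the orthogonal projection onto the given subspace.

The vector $\Pi x$ lies in the ball of radius $M$ of that subspace. This ball is covered by $(1+2M/t)^{Mm}$ balls of radius $t$.

The vector $(I-\Pi)x$ is the mean of a random vector taking values in $\pm(I-\Pi)D_t$, all of norm at most $Mm^{-b}$. The average of $m$ independent copies has mean squared error at most $M^2t^2$. So $(I-\Pi)x$ is within $Mt$ of one of the at most $(2Mt^{-k})^m$ possible averages. Multiplying the two counts proves the lemma. ∎

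**Proof of Lemma 2.2:** The map $(y,z)\mapsto g(y,z,\cdot)$ is Hölder of order $\min(s,1)$ into $L^2(\mathcal W)$. Every subset of its range therefore satisfies the first hypothesis of Lemma 2.1, with uniform constants.

1. Cut $\mathcal W$ into $\lceil m^{1/q}\rceil^q$ equal cubes. The piecewise polynomials of degree less than $s$ form a space of dimension at most $Cm$. By Taylor's theorem, each $g(y,z,\cdot)$ is within $Cm^{-s/q}$ of this space. Apply Lemma 2.1.

2. Cut $\mathcal Z$ into $\lceil m^{1/p}\rceil^p$ equal cubes. On each, replace $\varphi\in\Phi^r$ by its Taylor polynomial, with coefficients rounded to multiples of $m^{-r/p}$. There are at most $m^{Cm}$ outcomes. Choosing one $\varphi^*\in\Phi^r$ for each outcome gives a sup norm $\epsilon$-net, with $\epsilon=Cm^{-r/p}$. The constants are uniform over bounded sets of $r$.

   If $\|\varphi-\varphi^*\|_\infty\le\epsilon$, the region between the two graphs has volume at most $\epsilon$. Hence
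   $$A_g\varphi-A_g\varphi^*\in\epsilon\cdot\overline{\mathsf{aco}}\,D^*,\qquad D^*=\{g(y,z,\cdot):|y|\le1,\ |y-\varphi^*(z)|\le\epsilon\}.$$
   Since $r/p+\beta+1/2=(r+a)/p$, it suffices to cover $\overline{\mathsf{aco}}\,D^*$ by $m^{Cm}$ balls of radius $Cm^{-\beta-1/2}$. When $q\le p$, part 1 does this.

   Suppose $p<q$ and $r\ge1$. Then $\varphi^*$ is 1-Lipschitz and $\epsilon\le Cm^{-1/p}$. Over a cube with center $z_B$, all the $(y,z)$ defining $D^*$ are thus within $Cm^{-1/p}$ of $x_B=(\varphi^*(z_B),z_B)$. Consider the functions $\partial g(x_B,\cdot)$, where $B$ ranges over the cubes and $\partial$ over the derivatives in $(y,z)$ of order less than $s$. There are at most $Cm$ of them, and Taylor's theorem puts $D^*$ within $Cm^{-s/p}$ of their span. If $g$ does not depend on $y$, expansion in $z$ alone gives the same conclusion for every $r>0$. Apply Lemma 2.1. ∎

**Proof of Lemma 2.3:** Let $\psi_j$ be the step function equal to the weighted average $J\int\psi u_B$ on each $B\in\mathcal B_j$. Then $\|\psi_j\|_2=|S_j\psi|$. The maps $\psi\mapsto\psi_j$ have norm at most $\|u\|_\infty$ on $L^1$, and $\psi_j\to\psi$ uniformly when $\psi$ is continuous. So $\psi_j\to\psi$ in $L^1$ for every integrable $\psi$, which gives the first claim.

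For the second, fix an integer $k$ with $2^k\ge r+1$. Let $Q$ be a polynomial of degree less than $r$. The polynomial $x\mapsto\int Q(x+z)u(z)\,dz$ has the same top degree part as $Q$. If it vanishes on $\{0,\dots,2^k-1\}^p$, it is zero, and so is $Q$. Equivalence of norms in finite dimensions, followed by scaling, gives
$$\|Q\|_{L^2(B')}\le C\|Q_j\|_{L^2(B')}\quad\text{for every }B'\in\mathcal B_{j-k}.$$
Take $Q$ to be a Taylor polynomial of $\psi$ on $B'$. Both $\psi-Q$ and $\psi_j-Q_j$ are bounded there by $C2^{-jr}\|\psi\|_{C^r}$. Square and sum over $B'$. ∎

**Proof of Lemma 2.4:** Let $\Xi=(\xi^j_{RB})$ and $\gamma=\alpha_j(JK)^{-1/2}$. Since $\int_{R^-}v_R=1/K$,
$$\Lambda_j(A_{G_j}\varphi-A_{G_j}\varphi')=\gamma\,\Xi S_j(\varphi-\varphi').$$
Let $y_1,\dots,y_N$ be the images under $\Lambda_j$ of the centers of the cover. Choose unit vectors $e_i$ with $y_i\in\mathbb Re_i$.

By (F2), if $c_0$ is small, then $|\Xi x|^2\ge K|x|^2/4$ for all $x$, outside an event of probability $2e^{-c_0K}$.

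The coordinates of $\Xi^{\mathsf T}e_i$ are independent. Each such coordinate $V$ satisfies $Ee^{tV}\le e^{t^2/2}$ for all $t$, and hence $Ee^{V^2/4}\le\sqrt2$. For $c_0\le1/64$, it follows that
$$P\Big(\max_i|\Xi^{\mathsf T}e_i|^2>K/8\Big)\le N2^{J/2}e^{-K/32}\le e^{-c_0K}.$$

Outside these two events, for all $x$ and $i$,
$$\operatorname{dist}(\Xi x,\mathbb Re_i)^2=|\Xi x|^2-\langle x,\Xi^{\mathsf T}e_i\rangle^2\ge K|x|^2/8 .$$
Given a pair in $\mathcal H$, put $x=S_j(\varphi-\varphi')$ and choose a ball of the cover containing $A_g\varphi-A_g\varphi'$. For the corresponding $i$,
$$|\Lambda_j(A_F\varphi-A_F\varphi')|+\eta\ge|\gamma\Xi x+y_i|\ge\alpha_j(8J)^{-1/2}|x|.\qquad∎$$

**Proof of Theorem 3.1:** Use (2) with $l_j=2pj$ and $\alpha_j=j^{-2}K^{-s/q}$. Then (1) holds, $K\ge J^2$, and $\log K=O(j)$. Fix $f\in\mathbb A$ and put $F=f+G$.

Condition on all levels other than $j$. The function $g=F-G_j$ is then fixed, and its $C^s$ norm has a non-random bound. The set $\{A_g\psi:\|\psi\|_1\le1\}$ lies in the hull in part 1 of Lemma 2.2. Take $m=\lfloor K/j^2\rfloor$ there. The resulting cover satisfies $J+\log N=o(K)$, and its radius $\eta$ satisfies
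$$3\alpha_j^{-1}\sqrt J\,\eta\le Cj^{3+2s/q}\sqrt{J/K}\le1/j$$
for large $j$. By Lemma 2.4 and the Borel–Cantelli lemma, almost surely, for all large $j$,
$$|S_j\psi|\le3\alpha_j^{-1}\sqrt J\,\|A_F\psi\|_2+1/j\quad\text{whenever }\|\psi\|_1\le1.\tag{4}$$

For each $j$, (4) is a closed condition on $F$. The set of $F$ satisfying it for all large $j$ is therefore Borel and prevalent. For such an $F$, $A_F\psi=0$ implies $|S_j\psi|\to0$, and so $\psi=0$ by Lemma 2.3. ∎

**Proof of Theorem 3.2:** Rescale $\mathcal X$ to a unit cube and take the preceding probe $G$, with $x$ in place of $z$. Choose a smooth $\kappa$ with $\int\rho_0\kappa=1$, and define
$$\tilde G(x,w)=G(x,w)-\kappa(x)\int\rho_0(x')G(x',w)\,dx'.\tag{5}$$
This is a continuous linear image of $G$. It annihilates $\rho_0$, and it integrates to zero in $w$. So it is a probe for $\mathbb A(\rho_0)$.

If $\int\psi\kappa=0$, then $A_{f+\tilde G}\psi=A_{f+G}\psi$. Hence the $F\in\mathbb A(\rho_0)$ that satisfy (4), for all large $j$ and all such $\psi$, form a Borel prevalent set. Let $F$ belong to it, and suppose $A_Fh=0$. The function $\psi=h-(\int h\kappa)\rho_0$ satisfies $\int\psi\kappa=0$ and $A_F\psi=0$, so $\psi=0$. ∎

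**Proof of Corollary 3.1:** Apply Theorem 3.2 with $X=(Y,Z)$. Any solution $\varphi$ satisfies
$$1\{y\le\varphi(z)\}-\tau=\lambda\big(1\{y\le\varphi_0(z)\}-\tau\big)\quad\text{a.e.}$$
for some scalar $\lambda$. The left side never vanishes and is non-increasing in $y$, so $\lambda>0$. Comparing signs shows that the indicators agree. Since $|\varphi_0|<L$, this gives $\varphi=\varphi_0$ a.e. ∎

**Proof of Proposition 3.1:** Let $G$ be any probe and let $g_0$ lie in its support. Let $\mathcal K$ consist of the $g$ with $\|g\|_\infty\le1/3$ for which $g_0+g$ is in the support. This set is compact, and $P(G-g_0\in\mathcal K)>0$. It suffices to find $f_0$ such that every element of $f_0+\mathcal K$ is a strictly positive, incomplete density.

Let $(e_k)_{k\ge0}$ and $(e'_k)_{k\ge0}$ be the orthonormal tensor Legendre bases on $\mathcal W$ and $\mathcal Z$, ordered by degree. Their derivatives of any given order grow at most polynomially in $k$. Legendre coefficients decay faster than every power of $k$, uniformly on bounded subsets of $C^\infty$. Put
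$$g_k(z)=\int g(z,w)e_k(w)\,dw,\qquad d_k=2^{-k}+k\sup_{g\in\mathcal K}\|g_k\|_2 .$$
The $d_k$ decay faster than every power. For a large $k_0\ge2$, the function
$$f_0=1+\sum_{k\ge k_0}d_k\,e'_{2k}(z)e_k(w)$$
is smooth, integrates to 1, and is at least $2/3$.

Fix $g\in\mathcal K$. For $k\ge k_0$, the equation $\langle A_{f_0+g}\psi,e_k\rangle=0$ reads
$$\langle\psi,e'_{2k}\rangle=-d_k^{-1}\langle\psi,g_k\rangle .$$
The right side defines an operator from $L^2$ to $\ell^2$ whose squared norm is at most $\sum_{k\ge2}k^{-2}<1$. By the contraction principle, these equations can be solved for the coordinates on the left, whatever the other coordinates of $\psi$ may be. The solution space is infinite dimensional. The finitely many equations with $k<k_0$ therefore leave a non-zero solution. ∎

**Proof of Theorem 4.1:**

1. *Lower bound.* Fix $\varphi_1$ and $\lambda>0$ with $\varphi_1+\lambda\Phi^r\subset\Phi^r$. Lemma 2.2 covers $A_f(\Phi^r)$ by $m^{C_1m}$ balls. By (F1), for large $m$, the set $\varphi_1+\lambda\Phi^r$ contains $m^{(C_1+1)m}$ points separated by $(m\log m)^{-r/p}/C$. At least $m^m$ of them have their images in a single ball. Any two of these satisfy
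$$\|\varphi-\varphi'\|_2\ge C^{-1}(m\log m)^{-r/p},\qquad\|A_f\varphi-A_f\varphi'\|_2\le Cm^{-(r+a)/p}.\tag{6}$$
Take $\varphi_1=0$, $\lambda=1$, and $m=\lceil(C/\delta)^{p/(r+a)}\rceil$.

2. *The probe.* Let $l_j$ be the least integer for which $K\ge jJ$, so that $K\le2^qjJ$. Put $\alpha_j=j^{-2}K^{-\beta}$. Both $2^j$ and $2^{l_j}$ are at most $K^{1/\min(p,q)}$, so (1) holds. In the mean model, use the probe (2).

   In the quantile model, regard (2) as a function of $(y,z,w)$ and apply the correction (5), with $\rho_0=1\{y\le\varphi_0(z)\}-\tau$. Take $\kappa$ to be a smooth function of $y$ such that
   $$\kappa=0\text{ on }[-1,1],\qquad\int_{-L}^{-1}\kappa=1,\qquad\int_1^L\kappa=-1.\tag{7}$$
   Then $\iint\rho_0\kappa=1$, so $\tilde G$ is a probe for $\mathbb A$. It equals $G$ on $\{|y|\le1\}$, and the moment map involves only this region. In both models it therefore suffices to study $A_F$ for $F=f+G$.

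3. *Separation.* Fix an integer $k$ and a level $j$. Let $r\le k$ be admissible, with $jr$ an integer. Condition on the other levels, and apply part 2 of Lemma 2.2 to $g=F-G_j$ with $m=\lfloor K/j^2\rfloor$. The differences $A_g\varphi-A_g\varphi'$, for $\varphi,\varphi'\in\Phi^r$, then have a cover with
$$J+\log N\le CK/j,\qquad\eta\le Cj^{(k+a)/p}2^{-j(r+a)}.$$
Also $\alpha_j^{-1}\sqrt J\le Cj^{2+\beta}2^{ja}$. For large $j$, Lemma 2.4 shows that, with probability at least $1-3e^{-c_0K}$,
$$|S_j(\varphi-\varphi')|\le j^{c}\Big(2^{ja}|\Lambda_j(A_F\varphi-A_F\varphi')|+2^{-jr}\Big)\quad\text{for all }\varphi,\varphi'\in\Phi^r.\tag{8}$$
Here $c$ depends only on $p,q,s,k$.

   There are at most $kj$ such values of $r$ at level $j$. By the Borel–Cantelli lemma, almost surely, for every $k$, (8) holds for all large $j$ and all these $r$. Each inequality is a closed condition on $F$. This defines a Borel prevalent set.

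4. *Upper bounds.* Let $f$ belong to that set, and let $r$ be admissible. For large $j$, the number $r_j=\lfloor jr\rfloor/j$ is admissible, $\Phi^r\subset\Phi^{r_j}$, and $2^{-jr_j}\le2\cdot2^{-jr}$. Write $\Delta=A_f\varphi-A_f\varphi'$. Combining (8) for $r_j$ with Lemma 2.3 gives
$$\|\varphi-\varphi'\|_2\le Cj^c\big(2^{ja}|\Lambda_j\Delta|+2^{-jr}\big).$$
The left side is at most 2, so enlarging $C$ extends this to all $j\ge1$.

   Using $|\Lambda_j\Delta|\le\|\Delta\|_2$ and taking $2^{-j(r+a)}$ of order $\delta$ gives the bound on $\omega^r_f$. The cubes $R^-$ belong to $\mathcal R_{l_j+1}$, so
   $$|\Lambda_j\Delta|\le(l_j+2)\sqrt K\,T(\Delta)\le Cj^2\,2^{jp/2}\,T(\Delta).$$
   This gives (3), after increasing $c$. ∎

**Proof of Theorem 5.1:**

1. *Lower bound.* We construct laws $P_\varphi$, for $\varphi\in\varphi_1+\lambda\Phi^r$, with $(P_\varphi,\varphi)\in\mathcal P^r(f)$ and
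$$KL(P_\varphi,P_{\varphi'})\le C\|A_f\varphi-A_f\varphi'\|_2^2.\tag{9}$$

   In the mean model, take $\varphi_1=0$ and $\lambda=\min(1,\sigma/2)$. Draw $(Z,W)$ from $f$ and let $Y=E(\varphi(Z)|W)+\zeta$, with $\zeta$ an independent $N(0,\sigma^2/2)$ variable. Then $E(U|W)=0$ and $E(U^2|W)\le\lambda^2+\sigma^2/2\le\sigma^2$. With $f_W$ the density of $W$, the divergence is $\sigma^{-2}\int(A_f\varphi-A_f\varphi')^2/f_W$. This gives (9).

   In the quantile model, take $\varphi_1=\varphi_0$. With $\kappa$ as in (7), let $P_\varphi$ have density
   $$f_\varphi(y,z,w)=f(y,z,w)-\kappa(y)\,(A_f\varphi-A_f\varphi_0)(w).$$
   For small $\lambda$, we have $\varphi\in\Phi^r$ and $f_\varphi\ge\frac12\min f$. The change affects neither the $(Z,W)$ marginal nor the density on $\{|y|\le1\}$. Since $\iint\rho_\varphi\kappa\,dy\,dz=1$, the quantile restriction holds at $\varphi$. Bounding the divergence by the $\chi^2$ distance gives (9).

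   Now use the $m^m$ functions in (6), with $m=\lceil n^{p/(2r+2a+p)}\rceil$. The divergences between their $n$-fold product laws are at most $Cnm^{-2(r+a)/p}\le Cm$, which is $o(\log m^m)$. The functions are separated by $\varepsilon_n(\log n)^{-r/p}/C$. Apply (F4) to the rule that selects the function nearest to $\tilde\varphi_n$.

2. *Sampling error.* Let $(P,\varphi_*)\in\mathcal P^r(f)$. The measure $\mu_\varphi=E\hat\mu_\varphi$ has density $A_f\varphi-A_f\varphi_*$.

   Fix a dyadic cube $R$ of volume $|R|$, and consider the class $\{\rho_\varphi1_R(W):\varphi\in\Phi_n\}$. It has an envelope of $L^2(P)$ norm at most $C|R|^{1/2}$. The residual $\rho_\varphi$ is non-decreasing in $\varphi$. Each point $\varphi^*$ of an $\epsilon$-net of $\Phi^{r_0}$ therefore gives a bracket, formed from $\max(\varphi^*-\epsilon,-1)$ and $\min(\varphi^*+\epsilon,1)$. The width of this bracket is at most $C\epsilon|R|^{1/2}$ in the mean model and $C\epsilon^{1/2}|R|^{1/2}$ in the quantile model.

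   By (F1), $\log N_{[\,]}(t|R|^{1/2})$ is at most $Ct^{-p/r_0}$ or $Ct^{-2p/r_0}$, respectively. The conditions on $r_0$ make the square roots integrable at zero. By (F3),
   $$E\max_{\varphi\in\Phi_n}\big((\hat\mu_\varphi-\mu_\varphi)(R)\big)^2\le C|R|/n .$$
   Sum over cubes and levels with the weights in $T$. This gives $E\max_{\varphi\in\Phi_n}T(\hat\mu_\varphi-\mu_\varphi)^2\le C/n$, uniformly over $\mathcal P^r(f)$. So, with probability tending uniformly to 1,
   $$\max_{\varphi\in\Phi_n}T(\hat\mu_\varphi-\mu_\varphi)\le\tfrac12n^{-1/2}\log n.\tag{10}$$

3. *Upper bound.* Let $f$ satisfy (3), and note that $T(A_f\varphi-A_f\varphi')\le C\|\varphi-\varphi'\|_\infty$. On the event (10), for large $n$, a point of $\Phi_n$ within $1/n$ of $\varphi_*$ is accepted. This point belongs to $\Phi_n^r$. Hence $\hat\varphi_n$ is accepted and lies within $1/n$ of some $\bar\varphi\in\Phi^r$. By (10) again,
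$$T(A_f\bar\varphi-A_f\varphi_*)\le2n^{-1/2}\log n .$$
Apply (3) to $\bar\varphi$ and $\varphi_*$, with $2^j$ of order $n^{1/(2r+2a+p)}$. Both terms are at most $\varepsilon_n$ times a power of $\log n$. ∎

**Proof of Proposition 5.1:** Use $\lambda$ and the laws $P_\psi$ from the mean model in the preceding proof. Let $O_k$ be the set of designs for which there are $n\ge k$ and $\psi\in\lambda\Phi^r$ with
$$\|\psi\|_2>2t_n,\qquad n\,KL(P_\psi,P_0)<1/k.$$
Each $O_k$ is open. If $f$ is a polynomial, then $A_f$ has finite rank, so it annihilates a non-zero element of $\lambda\Phi^r$. Thus $O_k$ contains all polynomial designs, and these are dense among the designs in $c^s$.

For $f$ in the residual set $\bigcap_kO_k$, there is a subsequence along which the total variation distance between $P_\psi^n$ and $P_0^n$ tends to zero while $\|\psi\|_2>2t_n$. Along it, every estimator has error greater than $t_n$ with probability at least $1/2-o(1)$ under one of the two laws. ∎
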